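# PR-NG: The Exact Value of Sharing Policies in Personalized RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients that fine-tune language models on private feedback can cooperate by observing each other's policies instead of pooling data. We determine how much this is worth when policies are observed through sampled responses. For KL-regularized RLHF with linear rewards, we find the exact optimal constant in the logarithmic regret, for any number of agents and any prompt distributions. The constant is the value of a convex program, and the lower bound covers every protocol, including those that hide coded messages in their responses. The result is a square-root law: $n$ agents with a common prompt distribution gain a speedup of order $\sqrt n$, whereas pooling gives $n$. The optimum is attained by Peer-Referenced Natural Gradient (PR-NG), which tilts a common reference policy toward a private estimate, with a self-preference of order $n^{-1/4}$. On networks of degree $\Delta$, the best speedup has order $\min\{\Delta,\sqrt n\}$.

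## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) maximizes a learned reward under a KL penalty. In personalization, each client has little feedback and cannot hand it over. Peer-Referenced Policy Optimization (PRPO; Anonymous) responds by using the KL term for communication: each client is regularized toward a mixture of its peers' policies.

PRPO improves on isolated training in experiments, but its convergence bound does not improve with the number of clients. Its authors leave scalability, privacy and the design of the communicator open. Behind these lies one question: *how much of the value of pooled data can be recovered from policies alone?*

Exact weights can encode a whole dataset in their last digits, so we study the black-box form of the question, where peers see samples from the deployed policy. The KL term then puts a price on communication. A policy reveals private evidence only by deviating from the optimal policy, and its regret is proportional to that deviation in KL.

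**Contribution.** In this work,

- we prove a regret lower bound with an explicit constant for **all** protocols, allowing heterogeneous prompts and personal reward parameters;
- we introduce **PR-NG**, which attains this constant at every interior parameter simultaneously;
- we derive the square-root law, the optimal self-preference, and a bound on information leakage;
- we determine the optimal order of regret on peer-to-peer networks of given degree.

## 2 Related Work

**Policy-Level Collaboration.** Besides PRPO, Vojnović (2026) identifies the aggregation rules implemented by KL-regularized dynamics on networks, and Fang et al. (2026) prove convergence of peer-to-peer distillation. *These works analyze given dynamics and do not bound what other protocols could learn.*

**KL-Regularized Regret.** Zhao et al. (2025) prove logarithmic regret for one agent, and Ji et al. (2026) give nearly matching bounds for bandits. Liu (2026) obtains sharp sample-complexity constants. *These results concern a single learner.*

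**Social Learning.** Vives (1993) found a cube-root slowdown when myopic agents learn from noisy actions. With finitely many states, the error exponent is bounded independently of the population, both in equilibrium (Harel et al., 2021; Huang et al., 2024) and for the slowest agent under arbitrary strategies (Brandl, 2025). Brandl's tension between acting well and informing others is also ours. *With a continuous parameter and KL regret, we find an unbounded gain and compute it exactly.*

**Signaling and Distributed Estimation.** Communication through actions goes back to Witsenhausen (1968), whose example shows that linear strategies can be suboptimal. Wu et al. (2025) characterize the rate–reward trade-off of one sender, and Gastpar (2008) proves that uncoded transmission is optimal in a Gaussian sensor network. *Here every agent is both sender and receiver, and the cost of a signal depends on the parameter being learned.*

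We borrow several techniques. The lower bound combines the van Trees method (Gill and Levit, 1995), the decomposition of Fisher information over a public transcript (Barnes et al., 2020), and the entropy recursion of sequential rate–distortion theory (Tatikonda et al., 2004). PR-NG uses the feedback idea of Schalkwijk and Kailath (1966), and its analysis follows classical stochastic approximation (Fabian, 1968).

## 3 Method

### 3.1 Problem Setup

Prompts $x$ and responses $a$ range over finite sets, and a response may be a whole token sequence. The reward is $\langle\theta,\phi(x,a)\rangle$, where the unknown $\theta$ lies in a closed ball $\Theta\subset\mathbb R^d$ centered at the origin. The features $\phi$, a base policy $\pi_0>0$ and the agents' prompt distributions $\zeta_1,\dots,\zeta_n$ are known.

Write $\mathrm{KL}_i$ for the divergence between policies averaged over $x\sim\zeta_i$. For a fixed $\beta>0$, agent $i$ maximizes

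$$f_i(\pi)=\mathbb E_{x\sim\zeta_i,\,a\sim\pi}\langle\theta,\phi(x,a)\rangle-\beta\,\mathrm{KL}_i(\pi\|\pi_0).$$

The optimum is $\pi_\theta\propto\pi_0e^{\langle\theta,\phi\rangle/\beta}$, and $f_i(\pi_\theta)-f_i(\pi)=\beta\,\mathrm{KL}_i(\pi\|\pi_\theta)$.

In round $t$, each agent $i$ deploys a policy $\pi_{i,t}$. Given the policies, the following are drawn independently.

- A **private record** $D_{i,t}=(x,a,a',y)$. Here $x\sim\zeta_i$, and $a,a'$ are independent draws from $\pi_{i,t}(\cdot|x)$. The label is $y\sim\mathrm{Bernoulli}(\sigma(\langle\theta,\delta\rangle))$, where $\delta=\phi(x,a)-\phi(x,a')$ and $\sigma$ is the logistic function.
- **Public probes** $Z_{i,t}$, consisting of $B\ge1$ fresh prompts from $\zeta_i$, each with a response from $\pi_{i,t}$.

A *protocol* chooses $\pi_{i,t}$ as any function of the agent's past records, all past probes, and private or shared random seeds. The policies need not have the form $\pi_\vartheta$. The problem is as follows:

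> Find the protocol that minimizes $\mathrm{Reg}_T(\theta)=\sum_{t\le T}\mathrm{Gap}_t(\theta)$, where $\mathrm{Gap}_t(\theta)=\beta\sum_i\mathbb E\,\mathrm{KL}_i(\pi_{i,t}\|\pi_\theta)$.

Let $E_i$ be the span of the differences $\delta$ available to agent $i$, with orthogonal projector $\Pi_i$. A matrix $A$ is *on $E_i$* if $A=\Pi_iA\Pi_i$. For such matrices, inverses and strict inequalities are taken within $E_i$. The subspaces may differ, so $\theta$ may contain a shared block and a personal block for each agent.

**Assumption 1.** $E_1+\dots+E_n=\mathbb R^d$ and $\beta^2\le2B$.

The first condition only removes irrelevant directions. The second holds whenever $\beta\le\sqrt2$. We make this assumption throughout.

The scores of a record and of a batch of probes are

$$s_\theta(D)=(y-\sigma(\langle\theta,\delta\rangle))\,\delta,\qquad g_\theta(Z)=\sum_{(x,a)\in Z}\nabla_\theta\log\pi_\theta(a|x).$$

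Let $\Sigma_i=\mathbb E_{x\sim\zeta_i}\mathrm{Cov}_{\pi_\theta}(\phi\,|\,x)$. When agent $i$ deploys $\pi_\theta$, the scores have mean zero and covariances

$$F_i(\theta)=\mathbb E[\sigma'(\langle\theta,\delta\rangle)\delta\delta^\top],\qquad G_i(\theta)=B\Sigma_i/\beta^2 .$$

Both are positive definite on $E_i$. Since $\sigma'\le1/4$, Assumption 1 gives $F_i\preceq\Sigma_i/2\preceq G_i$.

### 3.2 Communicators

**Definition 1.** A *communicator* at $\theta$ is a tuple $P$ of matrices $P_i$ on $E_i$ such that, with $R_i=P_i^\top G_iP_i$,

$$V_i:=F_i-R_i\succ0,\qquad J:=\sum_iR_i\succ0 .$$

Its cost is

$$\Phi_\theta(P)=\sum_i\Big(\operatorname{tr}(V_i^{-1}R_i)+\operatorname{tr}\big[G_i(\Pi_i-P_i)J^{-1}(\Pi_i-P_i)^\top\big]\Big).\tag{1}$$

The matrix $P_i$ is agent $i$'s self-preference. Of its information $F_i$, the agent publishes $R_i$ and keeps $V_i$. The public total is $J$.

**Lemma 1.** *The cost has a unique minimizer $P^*(\theta)$, which is continuous on $\Theta$. Relaxing $R_i=P_i^\top G_iP_i$ to $R_i\succeq P_i^\top G_iP_i$ gives a convex program with the same solution.*

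The proof is in Appendix B. We write

$$\Psi(\theta)=\min_P\Phi_\theta(P),\qquad\gamma(\theta)=\frac{\beta}{2B}\,\Psi(\theta).$$

### 3.3 Peer-Referenced Natural Gradient

Fix a continuous choice of communicators $\vartheta\mapsto P(\vartheta)$ on $\Theta$. PR-NG maintains a public reference $\bar\theta_t\in\Theta$ and private estimates $\theta_{i,t}\in\Theta\cap E_i$, all starting at zero. In rounds $k!\le t<(k+1)!$, the matrices $P_i,V_i,J$ are evaluated at $\bar\theta_{k!}$. Agent $i$ deploys $\pi_{u_{i,t}}$, where

$$u_{i,t}=\bar\theta_t+P_i(\theta_{i,t}-\bar\theta_t),\tag{2}$$

$$\bar\theta_{t+1}=\mathrm{Proj}\Big[\bar\theta_t+\tfrac1tJ^{-1}\sum_iP_i^\top g_{\bar\theta_t}(Z_{i,t})\Big],\tag{3}$$

$$\theta_{i,t+1}=\mathrm{Proj}\Big[\theta_{i,t}+\tfrac1tV_i^{-1}\big(s_{\theta_{i,t}}(D_{i,t})-P_i^\top g_{u_{i,t}}(Z_{i,t})\big)\Big].\tag{4}$$

The projections are onto $\Theta$ in the $J$-norm and onto $\Theta\cap E_i$ in the $V_i$-norm.

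The policy in (2) is a peer-referenced step. It maximizes

$$\mathbb E_\pi\langle P_i(\theta_{i,t}-\bar\theta_t),\phi\rangle-\beta\,\mathrm{KL}_i(\pi\|\pi_{\bar\theta_t}).$$

Update (3) fits the reference to everyone's probes, and every agent can compute it. In (4), the agent learns from its label and *subtracts the score of its own probes*. Its later probes therefore correct the sampling noise it has already passed to the reference.

## 4 Guarantees

### 4.1 Optimal Regret

**Theorem 1 (PR-NG).** *Uniformly on compact subsets of the interior of $\Theta$,*

$$t\,\mathrm{Gap}_t(\theta)\to\frac\beta{2B}\Phi_\theta(P(\theta)).$$

*In particular, the choice $P=P^*$ gives $\mathrm{Reg}_T(\theta)=(\gamma(\theta)+o(1))\log T$.*

**Theorem 2 (All protocols).** *Let $\mathcal O\subset\Theta$ be open in $\mathbb R^d$, let $\theta_0\in\mathcal O$ and let $\eta>0$. There is a constant $C$ such that, for every protocol and all $1\le T_0\le T$,*

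$$\sup_{\theta\in\mathcal O}\sum_{t=T_0}^T\mathrm{Gap}_t(\theta)\ge(\gamma(\theta_0)-\eta)\log\frac T{T_0}-C .$$

The proofs are in Appendices C and D. If the closure of $\mathcal O$ lies in the interior of $\Theta$, the minimax regret over $\mathcal O$ is therefore

$$\Big(\sup_{\mathcal O}\gamma+o(1)\Big)\log T.$$

Theorem 2 does not charge the rounds before $T_0$, so even a free initial exchange of data leaves the constant unchanged.

Low regret also limits leakage.

**Observation 1.** *Fix $\theta$ and any protocol, and let $\mathrm{Reg}_{i,T}$ be agent $i$'s share of the regret. Then*

$$I(D_{i,\le T};Z_{\le T})\le\frac{B+2}{\beta}\,\mathrm{Reg}_{i,T}.$$

*Proof.* Consider the process in which agent $i$ always deploys $\pi_\theta$. There, its records are independent of all probes. The mutual information is at most the divergence of the true process from this one. By the chain rule, that divergence is $(B+2)\sum_t\mathbb E\,\mathrm{KL}_i(\pi_{i,t}\|\pi_\theta)$. $\square$

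### 4.2 Speedup

The formulas in the first two examples are verified in Appendix B.

*Example 1 (Common prompts).* Suppose all $\zeta_i$ coincide. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $F^{-1}\Sigma$, and put $\kappa_j=B\lambda_j/\beta^2$. Then

$$\gamma=\frac\beta{2B}\sum_j\psi_n(\kappa_j),\qquad\psi_n(\kappa)=\min_{0<p<\kappa^{-1/2}}\left\{\Big(\frac1p-1\Big)^2+\frac{n\kappa p^2}{1-\kappa p^2}\right\}.\tag{5}$$

For one agent this equals $\gamma_1=\frac1{2\beta}\sum_j\lambda_j$. Hence $n$ isolated agents have constant $n\gamma_1$, while one learner performing all $nT$ interactions has constant $\gamma_1$. For every $n$,

$$\tfrac16\bar\gamma\le\gamma\le\bar\gamma,\qquad\bar\gamma=\gamma_1+\sqrt{\frac nB}\sum_j\sqrt{\lambda_j},\tag{6}$$

and $\gamma/\bar\gamma\to1$ as $nB\to\infty$. Thus **the speedup $n\gamma_1/\gamma$ has order $\sqrt n$** for fixed $B$. A linear speedup requires a number of probes per agent and round proportional to $n$.

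*Example 2 (Heterogeneous prompts).* If $\Sigma_i\succeq cI$ for all $i$, with $c>0$ independent of $n$, then $\gamma$ again has order $\sqrt n$.

*Example 3 (Self-preference).* Take $d=1$ in Example 1 and $P_i=p$. To first order, the deployed policy is the mixture $p\,\pi_{\theta_i}+(1-p)\pi_{\bar\theta}$. By Theorem 1, the speedup of PR-NG is $n\kappa$ divided by the expression in braces in (5).

| Self-preference | Speedup as $n\to\infty$ |
|---|---|
| $p=1/n$ | tends to $0$ |
| fixed $p$ | bounded |
| precision weighting, $p=V/(V+J)\sim(n\kappa)^{-1/3}$ | $\sim(n\kappa)^{1/3}$ |
| optimal, $p\sim(n\kappa)^{-1/4}$ | $\sim\frac12(n\kappa)^{1/2}$ |

The third row weights the two estimates in the way that is best for the agent's own current policy. The team does better when everyone overweights private evidence.

### 4.3 Peer-to-Peer Networks

Suppose now that an agent sees only its own probes and those of its neighbors in an undirected graph.

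**Theorem 3.** *Let all $\zeta_i$ coincide, let $n\ge2$ and $\Delta\ge3$, and let $\mathcal O$ be a nonempty open set with closure in the interior of $\Theta$. The infimum of*

$$\limsup_{T\to\infty}\ \sup_{\theta\in\mathcal O}\frac{\mathrm{Reg}_T(\theta)}{\log T}$$

*over all graphs of maximum degree at most $\Delta$, and all protocols on them, has order $\sqrt n+n/\Delta$. The implied constants do not depend on $n$ or $\Delta$.*

Bounded degree thus gives bounded speedup, even on expanders. The proof is in Appendix E.

## A Limitations and Future Work

First, the lower bounds concern sample access to deployed policies. They do not restrict the exchange of exact adapters used in PRPO's experiments. Second, rewards are linear and learned from private labels, and the prompt distributions are known. Third, the constants are asymptotic in time for each fixed $n$, and we do not quantify the burn-in. Finally, Observation 1 bounds mutual information and is not a differential privacy guarantee. The exact constant on a given sparse graph remains open.

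## B On Communicators

### B.1 Proof of Lemma 1

Treat $P_i$ and symmetric $R_i$ on $E_i$ as separate variables, subject to $P_i^\top G_iP_i\preceq R_i$, on the domain $V_i\succ0$, $J\succ0$. Let $\Phi(P,R)$ be given by (1).

**Existence.** We have $\sum_i\|G_i^{1/2}P_iJ^{-1/2}\|_{\mathrm F}^2\le\sum_i\operatorname{tr}(R_iJ^{-1})=d$. The triangle inequality then gives

$$\sqrt{\Phi(P,R)}\ge\sqrt{\Phi(0,R)}-\sqrt d.\tag{B.1}$$

A bound on $\Phi$ therefore bounds $\operatorname{tr}(J^{-1}\sum_iG_i)$. It also bounds $\operatorname{tr}(V_i^{-1}F_i)=\operatorname{tr}(V_i^{-1}R_i)+\dim E_i$. So feasible sublevel sets are compact, jointly in $(\theta,P,R)$. The point $P_i=0$, $R_i=F_i/2$ is strictly feasible, and hence a minimizer exists.

**Uniqueness and continuity.** The feasible set is convex. The first term of (1) is strictly convex in $R_i$. The second is a matrix-fractional function, which is jointly convex, and strictly convex in $P_i$ for fixed $R$. Thus the minimizer is unique.

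Mixing it with the strictly feasible point gives points that remain feasible at nearby $\theta$, so the optimal value is upper semicontinuous. Compactness and uniqueness then make the minimizer continuous.

**Tightness.** At the minimizer, set

$$L_i=(\Pi_i-P_i)J^{-1},\qquad N_i=L_i^\top G_iL_i,\qquad U_i=V_i^{-1}F_iV_i^{-1}.$$

Slater's condition gives multipliers $\Lambda_i\succeq0$ on $E_i$ with $\operatorname{tr}\Lambda_i(R_i-P_i^\top G_iP_i)=0$. Stationarity in $P_i$ and $R_i$ reads

$$L_i\Pi_i=P_i\Lambda_i,\qquad U_i=\Lambda_i+\Pi_i\Big(\sum_jN_j\Big)\Pi_i .\tag{B.2}$$

Suppose $v\in E_i$ and $\Lambda_iv=0$. Then $L_iv=0$, so $w=\Pi_iJ^{-1}v$ satisfies $P_iw=w$. If $w\ne0$, then

$$w^\top G_iw\le w^\top R_iw<w^\top F_iw\le w^\top G_iw,$$

which is impossible. Hence $v^\top J^{-1}v=v^\top w=0$, so $v=0$. Thus $\Lambda_i\succ0$, and complementary slackness gives $R_i=P_i^\top G_iP_i$. $\square$

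By (B.2), $\operatorname{tr}(\Lambda_iR_i)=\operatorname{tr}(P_i^\top G_iL_i)$. Using $\Pi_i-P_i=L_iJ$, we record for Appendix D that

$$\operatorname{tr}(G_iL_i)-\operatorname{tr}(\Lambda_iR_i)=\operatorname{tr}(N_iJ),\qquad\Psi=\sum_i\big[\operatorname{tr}(V_i^{-1}R_i)+\operatorname{tr}(N_iJ)\big].\tag{B.3}$$

### B.2 The Examples

In Example 1, change coordinates so that $F=I$ and $G=\operatorname{diag}(\kappa_j)$. The program is invariant under permutations of agents and sign changes of coordinates. By uniqueness, all $P_i$ equal one diagonal matrix. Replacing a negative entry by its absolute value lowers (1), and (5) follows.

For $n=1$, put $\rho=\kappa p^2$. The expression in (5) becomes $\kappa[(1-p)^2/\rho+p^2/(1-\rho)]$. By Cauchy–Schwarz this is at least $\kappa$, with equality at the positive root of $p=1-\kappa p^2$. This gives $\gamma_1$.

Let $\Psi_0=\min_R\Phi(0,R)$. By (B.1),

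$$(\sqrt{\Psi_0}-\sqrt d)_+^2\le\Psi\le\Psi_0.$$

If all $F_i=fI$ and $G_i=\kappa fI$, symmetry gives

$$\Psi_0=d\min_{0<\rho<1}\Big(\frac{n\rho}{1-\rho}+\frac\kappa\rho\Big)=d\,(\kappa+2\sqrt{n\kappa}).$$

Apply this to each coordinate. Since $\kappa_j\ge1$ and $(1-3^{-1/2})^2>1/6$, we obtain (6) and its limit.

In Example 2, all $F_i$ and $G_i$ lie between fixed positive multiples of $I$. The claim follows because $\Psi_0$ increases with each $G_i$ and decreases with each $F_i$.

## C Convergence

All estimates here are uniform for $\theta$ in a compact subset of the interior of $\Theta$. Let $\mathbb E_t$ denote expectation given everything before round $t$, and let $t_k=k!$. We write $X_t=O_L(a_t)$ if $\|X_t\|_{L^q}\le C_qa_t$ for every finite $q$.

**Lemma 2.** *Let $w_t$ and $\xi_t$ be uniformly bounded random vectors, determined before and after round $t$ respectively. Let $\|\cdot\|_t$ be Euclidean norms that are uniformly equivalent to $|\cdot|$, chosen at the times $t_k$, and constant in between. Suppose*

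$$\|w_{t+1}\|_t\le\|w_t+\xi_t/t\|_t,\qquad\langle w_t,\mathbb E_t\xi_t\rangle_t\le-c\|w_t\|_t^2+b_t\|w_t\|_t,$$

*where $b_t=O_L(t^{-\alpha})$, $0<\alpha<c$ and $\alpha\le1/2$. Then $w_t=O_L(t^{-\alpha})$.*

*Proof.* Fix an even $q\ge2$ and $c'\in(\alpha,c)$. Taylor's formula gives

$$\|w+\xi/t\|^q\le\|w\|^q+\tfrac qt\|w\|^{q-2}\langle w,\xi\rangle+C\big(t^{-2}\|w\|^{q-2}+t^{-q}\big).$$

For $t_k\le t\le t_{k+1}$, let $a_t=\mathbb E\|w_t\|_{t_k}^q$. Applying Young's inequality to $b_t\|w\|^{q-1}$ and $t^{-1}\|w\|^{q-2}$ yields, within this block,

$$a_{t+1}\le(1-qc'/t)\,a_t+Ct^{-1-q\alpha}.$$

Put $z_t=t^{q\alpha}\mathbb E|w_t|^q$. For large $k$, iteration gives $z_t\le C(t_k/t)^{q(c'-\alpha)}z_{t_k}+C$ on the block. Since $t_{k+1}/t_k\to\infty$, the sequence $z_{t_k}$ is bounded, and hence so is $z_t$. $\square$

### C.1 Proof of Theorem 1

Let $w_0=\bar\theta_t-\theta$ and $w_i=\theta_{i,t}-\Pi_i\theta$. Let $\xi_0$ and $\xi_i$ be the vectors multiplying $1/t$ in (3) and (4). All iterates and increments are bounded.

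Since $\mathbb E_tg_{u_{i,t}}(Z_{i,t})=0$, the fundamental theorem of calculus gives

$$\mathbb E_t\xi_i=-V_i^{-1}\hat F_iw_i,\qquad\mathbb E_t\xi_0=J^{-1}\sum_iP_i^\top\hat G_iP_i(w_i-w_0),\tag{C.1}$$

where

$$\hat F_i=\mathbb E_t\int_0^1\sigma'(\langle\theta+zw_i,\delta\rangle)\,\delta\delta^\top dz,\qquad\hat G_i=\int_0^1G_i\big(\bar\theta_t+z(u_{i,t}-\bar\theta_t)\big)dz .$$

**Rates.** By compactness, $\hat F_i\succeq cV_i$ and $\hat G_i\succeq cG_i(\bar\theta_{t_k})$ for a constant $c>0$. Apply Lemma 2 to each $w_i$, $i\ge1$, in the $V_i$-norm with $b_t=0$. Then apply it to $w_0$ in the $J$-norm with $b_t=C\max_{i\ge1}|w_i|$. All errors are thus $O_L(t^{-\alpha})$ for some $\alpha>0$.

Fix a small $\epsilon>0$. Consider the event that all errors at times $t$ and $t_k$ are at most $\epsilon$. Since $t_k\ge\sqrt t$ for large $k$, its complement has probability decaying faster than every power of $t$.

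On this event, the two matrix inequalities hold with $c=3/4$, because $F_i\succeq V_i$. Add a constant times the indicator of the complement to $b_t$ and repeat both applications of Lemma 2. All errors are $O_L(t^{-1/2})$. For large $t$, the projections are also inactive on this event.

**Covariance.** From now on, evaluate all matrices at $\theta$, and stack the errors into $w_t=(w_0,\dots,w_n)$. By (C.1) and the rates just proved,

$$w_{t+1}=w_t+\tfrac1t(-Aw_t+\nu_t+r_t),$$

where $\mathbb E_t\nu_t=0$, $\mathbb E\nu_t\nu_t^\top\to\Gamma$ and $\mathbb E|r_t|^2=o(1/t)$. Records and probes are conditionally independent, so the nonzero blocks are

$$A_{00}=I,\qquad A_{0i}=-J^{-1}R_i,\qquad A_{ii}=V_i^{-1}F_i,$$

$$\Gamma_{00}=J^{-1},\qquad\Gamma_{0i}=\Gamma_{i0}^\top=-J^{-1}R_iV_i^{-1},\qquad\Gamma_{ii}=V_i^{-1}(F_i+R_i)V_i^{-1}.$$

Define $\mathcal L(X)=AX+XA^\top-X$. Blockwise multiplication shows that

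$$\Omega=\operatorname{diag}(J^{-1},V_1^{-1},\dots,V_n^{-1})$$

satisfies $\mathcal L(\Omega)=\Gamma$. Therefore $X_t=t\,\mathbb Ew_tw_t^\top-\Omega$ obeys

$$X_{t+1}=(I-\mathcal L/t)X_t+o(1/t).$$

The matrix $A$ is block triangular with real eigenvalues at least $1$, so the eigenvalues of $\mathcal L$ are also at least $1$. In the norm $(\int_0^\infty|e^{-z\mathcal L}X|^2dz)^{1/2}$, the map $I-\mathcal L/t$ contracts by a factor $1-c/t$ for large $t$. Hence $X_t\to0$.

The same argument applied to $\sqrt t\,\mathbb Ew_t$, with $A-I/2$ in place of $\mathcal L$, gives

$$\mathbb Ew_t=o(t^{-1/2}).\tag{C.2}$$

**Regret.** We have $\Pi_i(u_{i,t}-\theta)=(\Pi_i-P_i)w_0+P_iw_i$ and

$$\mathrm{KL}_i(\pi_u\|\pi_\theta)=\tfrac1{2B}(u-\theta)^\top G_i(u-\theta)+O(|u-\theta|^3).$$

Substituting $t\,\mathbb Ew_tw_t^\top\to\Omega$ and summing over $i$ yields (1). $\square$

## D Lower Bound

We split each agent's regret into information leaked and error that is visible publicly. Publishing more raises the first and lowers the second. With the multipliers (B.2), the amount published cancels from the sum.

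### D.1 Setup

Take the optimal matrices of Appendix B at $\theta_0$. For a small $\epsilon>0$, draw $\theta$ from the density $q\propto(\epsilon^2-|\theta-\theta_0|^2)_+^4$, supported in $\mathcal O$. Its score $\nabla\log q$ has a finite third moment. It suffices to bound the average regret under $q$. By conditioning on the seeds, we may assume the protocol is deterministic.

Unless limits are shown, sums over $t$ run from $T_0$ to $T$. Put

$$k_{i,t}=B\,\mathbb E\,\mathrm{KL}_i(\pi_{i,t}\|\pi_\theta),\qquad K=\sum_{i,t}k_{i,t},\qquad\ell=\log(T/T_0).$$

The average regret is $\beta K/B$, and $\sum_t1/t=\ell+O(1)$. We write $a\gtrsim b$ for

$$a\ge b-C\epsilon\ell-C_\epsilon(1+\sqrt K).$$

No constant depends on the protocol, $T_0$ or $T$, and only $C_\epsilon$ depends on $\epsilon$.

**Splitting the regret.** Let $\mathcal H_t=\sigma(\theta,Z_{<t})$. Let $\bar Q_{i,t}$ be the law of $Z_{i,t}$ given $\mathcal H_t$, and let $Q_{i,\theta}$ be its law under $\pi_\theta$. Then $k_{i,t}=c_{i,t}+b_{i,t}$, where

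$$c_{i,t}=I(D_{i,<t};Z_{i,t}\mid\mathcal H_t),\qquad b_{i,t}=\mathbb E\,\mathrm{KL}(\bar Q_{i,t}\|Q_{i,\theta}).$$

**Scores.** Define

$$S_{i,t}=\sum_{\tau=1}^{t-1}s_\theta(D_{i,\tau}),\qquad m_{i,t}=\mathbb E[S_{i,t}|\mathcal H_t],\qquad e_{i,t}=S_{i,t}-m_{i,t},$$

$$W_{i,t}=\mathbb E\,m_{i,t}m_{i,t}^\top,\qquad M_t=\nabla\log q(\theta)+\sum_jm_{j,t},\qquad\bar W_i=\sum_t\frac{W_{i,t}-tR_i}{t^2}.$$

The process $S_i$ is a martingale with bounded increments. Hence $S_{i,t}$, $m_{i,t}$ and $e_{i,t}$ have $L^3$-norm at most $C\sqrt t$.

The likelihood of $(D_{<t},Z_{<t})$ is a product over agents. The $i$-th factor depends only on $(\theta,D_{i,<t},Z_{<t})$, and its logarithmic gradient in $\theta$ is $S_{i,t}$. This has three consequences.

1. Given $\mathcal H_t$, the pairs $(D_{i,<t},Z_{i,t})$ are independent across agents.
2. The vector $m_{j,t}$ is the logarithmic gradient of the $j$-th factor summed over $D_{j,<t}$. So the joint density of $(\theta,D_{i,<t},Z_{<t},Z_{i,t})$ has logarithmic gradient $M_t+e_{i,t}$.
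3. Each $m_j$ is an $\mathcal H_t$-martingale starting at zero, and $m_{j,t+1}$ depends only on $\mathcal H_t$ and $Z_{j,t}$. By (1) of this list, different agents' increments are conditionally independent, and so

$$\mathbb EM_tM_t^\top=\mathbb E[\nabla\log q\,\nabla\log q^\top]+\sum_jW_{j,t}.\tag{D.1}$$

**A variational inequality.** Let $X$ be bounded, with mean zero and covariance $H$ under $Q$. The Donsker–Varadhan inequality gives, for all $Q'$ and $\lambda$,

$$\mathrm{KL}(Q'\|Q)\ge\langle\lambda,\mathbb E_{Q'}X\rangle-\tfrac12\lambda^\top H\lambda-C|\lambda|^3.\tag{D.2}$$

Here we used that the log-moment-generating function of $X$ has bounded third derivatives.

### D.2 The Cost of Publishing

**Lemma 3.** $\displaystyle 2\sum_tc_{i,t}\gtrsim\ell\operatorname{tr}(V_i^{-1}R_i)+\operatorname{tr}(U_i\bar W_i)$.

*Proof.* We drop the index $i$ from scores and matrices.

**Coupling.** Using $(\theta,\pi_{i,t},D_{i,t})$ and fresh randomness, maximally couple $D_{i,t}$ with a record $D'_t$ generated under $\pi_\theta$. Given $\theta$, the score $s'_t=s_\theta(D'_t)$ is independent of the entire past and of the round's probes $Z_t$. By Pinsker's inequality, $\Pr(D'_t\ne D_{i,t})\le C\sqrt{k_{i,t}}$.

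Let $Y_{T_0}$ be an independent centered Gaussian on $E_i$ with covariance $T_0\Pi_i$, and set $Y_{t+1}=Y_t+s'_t$. Put $\omega_t=(T_0+\sqrt{Kt})/t$. Orthogonality of martingale increments and $\sum_{\tau=T_0}^t\sqrt{k_{i,\tau}}\le\sqrt{Kt}$ give

$$\mathbb E|Y_{t+1}-S_t|^2\le Ct\omega_t,\qquad\mathbb ES_tS_t^\top=tF+t\,O(\epsilon+\omega_t).$$

Since $\mathbb Ee_te_t^\top=\mathbb ES_tS_t^\top-W_t$, it follows that

$$\mathbb E(Y_{t+1}-m_t)(Y_{t+1}-m_t)^\top=tF-W_t+t\,O(\epsilon+\omega_t+\sqrt{\omega_t}).\tag{D.3}$$

Moreover, $\sum_t(\omega_t+\sqrt{\omega_t})/t\le C(1+\sqrt K)$.

**Entropy.** Let $h_t=h(Y_t|\mathcal H_t)$ be the differential entropy on $E_i$, which is finite. Given $\mathcal H_t$ and $D_{i,<t}$, the vector $Y_t$ is independent of $Z_t$. Data processing and independence across agents therefore give $I(Y_t;Z_t|\mathcal H_t)\le c_{i,t}$.

Adding the independent vector $s'_t$ raises the conditional entropy by $I_t:=I(s'_t;Y_{t+1}|\mathcal H_{t+1})$. Thus

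$$h_{t+1}\ge h_t-c_{i,t}+I_t.$$

The Gaussian maximum-entropy bound gives $h_{T+1}-h_{T_0}\le\frac{d_i}2\ell+C$, where $d_i=\dim E_i$. Consequently

$$\sum_tc_{i,t}\ge\sum_tI_t-\tfrac{d_i}2\ell-C.\tag{D.4}$$

**Entropy gained per round.** Apply (D.2) to the law of $s'_t$ given $(Y_{t+1},\mathcal H_{t+1})$, against its law given $\theta$. Take $\lambda=V^{-1}(Y_{t+1}-m_t)/t$. Then $\mathbb E|\lambda|^3\le Ct^{-3/2}$, and independence gives

$$\mathbb E\langle\lambda,s'_t\rangle=\frac{\operatorname{tr}(V^{-1}F)+O(\epsilon)}{t}.$$

Using (D.3) for the quadratic term,

$$2\sum_tI_t\gtrsim2\ell\operatorname{tr}(V^{-1}F)-\sum_t\frac{\operatorname{tr}U(tF-W_t)}{t^2}\gtrsim\ell\operatorname{tr}(V^{-1}F)+\operatorname{tr}(U\bar W).$$

The last step uses $F=V+R$ and $\operatorname{tr}(UV)=\operatorname{tr}(V^{-1}F)$. Insert this into (D.4) and use $\operatorname{tr}(V^{-1}F)-d_i=\operatorname{tr}(V^{-1}R)$. $\square$

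### D.3 The Cost of Withholding

**Lemma 4.** $\displaystyle 2\sum_tb_{i,t}\gtrsim\ell\operatorname{tr}(N_iJ)-\operatorname{tr}(\Lambda_i\bar W_i)-\operatorname{tr}\Big(N_i\sum_j\bar W_j\Big)$.

*Proof.* Write $g=g_\theta(Z_{i,t})$. Apply (D.2) given $\mathcal H_t$, with $X=g$ and $\lambda=L_iM_t/t$. By (D.1),

$$b_{i,t}\ge\frac{\mathbb E\langle g,L_iM_t\rangle}t-\frac{\operatorname{tr}(N_i\sum_jW_{j,t})}{2t^2}-\frac{C\epsilon}t-\frac{C_\epsilon}{t^{3/2}}.\tag{D.5}$$

The density $q$ vanishes on the boundary of its support. Integration by parts in $\theta$ therefore gives

$$\mathbb E[g(M_t+e_{i,t})^\top]=-\mathbb E\nabla_\theta g=\mathbb EG_i(\theta).$$

Hence

$$\mathbb E\langle g,L_iM_t\rangle=\operatorname{tr}(G_iL_i)-\mathbb E\langle g,L_ie_{i,t}\rangle+O(\epsilon).\tag{D.6}$$

Next we show that acting on the private part $e_{i,t}$ reveals it. Let

$$\mu=m_{i,t+1}-m_{i,t}=\mathbb E[e_{i,t}+s_\theta(D_{i,t})\mid\mathcal H_{t+1}].$$

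The vector $g$ is $\mathcal H_{t+1}$-measurable and uncorrelated with $s_\theta(D_{i,t})$. So $\mathbb E[\mu g^\top]=\mathbb E[e_{i,t}g^\top]$. By (B.2) and $\Lambda_i\succeq0$,

$$2\,\mathbb E\langle g,L_ie_{i,t}\rangle=2\,\mathbb E\langle P_i^\top g,\Lambda_i\mu\rangle\le\operatorname{tr}\big(\Lambda_iP_i^\top\mathbb E[gg^\top]P_i\big)+\operatorname{tr}\Lambda_i(W_{i,t+1}-W_{i,t}).\tag{D.7}$$

Pinsker's inequality gives $\mathbb E[gg^\top]=G_i+O(\epsilon+\sqrt{k_{i,t}})$, and $\sum_t\sqrt{k_{i,t}}/t\le C\sqrt K$. Since $W_{i,t}=O(t)$, summation by parts gives

$$\sum_t\frac{W_{i,t+1}-W_{i,t}}t=\sum_t\frac{W_{i,t}}{t^2}+O(1)=\bar W_i+\ell R_i+O(1).$$

Combining (D.5)–(D.7),

$$2\sum_tb_{i,t}\gtrsim\ell\big[2\operatorname{tr}(G_iL_i)-2\operatorname{tr}(\Lambda_iR_i)-\operatorname{tr}(N_iJ)\big]-\operatorname{tr}(\Lambda_i\bar W_i)-\operatorname{tr}\Big(N_i\sum_j\bar W_j\Big).$$

By (B.3), the bracket equals $\operatorname{tr}(N_iJ)$. $\square$

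### D.4 Proof of Theorem 2

Add Lemmas 3 and 4 over all agents. Since $\bar W_i$ is on $E_i$, its coefficient is $U_i-\Lambda_i-\Pi_i(\sum_jN_j)\Pi_i$, which vanishes by (B.2). By (B.3), what remains is

$$2K\ge(\Psi(\theta_0)-C\epsilon)\,\ell-C_\epsilon(1+\sqrt K).$$

Use $C_\epsilon\sqrt K\le\epsilon K+C_\epsilon^2/\epsilon$, choose $\epsilon$ small in terms of $\eta$, and multiply the resulting bound on $K$ by $\beta/B$. $\square$

## E Peer-to-Peer Networks

Here $c$, $C$ and the constants in $O(\cdot)$ do not depend on $n$ or $\Delta$, unless marked by a subscript.

### E.1 Lower Bound in Theorem 3

A protocol on a graph is also a protocol in the sense of Section 3.1. Theorem 2 and (6) therefore give the lower bound $c\sqrt n$.

For the term $n/\Delta$, use a fixed prior as in Appendix D, with $T_0=1$, and put $K_i=\sum_tk_{i,t}$. Let $\hat\theta_{i,t}$ minimize $\vartheta\mapsto\mathrm{KL}(\pi_{i,t}\|\pi_\vartheta)$ over $\Theta$. This function is nonnegative and strongly convex, so

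$$|\hat\theta_{i,t}-\theta|^2\le C\,\mathrm{KL}(\pi_{i,t}\|\pi_\theta).$$

For any policy $\pi$ and any $\vartheta\in\Theta$,

$$\mathrm{KL}(\pi\|\pi_\vartheta)=\mathrm{KL}(\pi\|\pi_\theta)+\mathrm{KL}(\pi_\theta\|\pi_\vartheta)+\tfrac1\beta\langle\theta-\vartheta,\mathbb E_\pi\phi-\mathbb E_{\pi_\theta}\phi\rangle.$$

By Pinsker's inequality, this is at most $2\,\mathrm{KL}(\pi\|\pi_\theta)+C|\theta-\vartheta|^2$.

Agent $i$ can predict its round-$t$ observations by drawing its own responses from $\pi_{i,t}$ and using $\hat\theta_{i,t}$ for its label and its neighbors' probes. The information it gains about $\theta$ is at most the expected divergence from this prediction. That divergence is at most

$$C\Big(\Delta k_{i,t}+\sum_{j\sim i}k_{j,t}\Big).$$

Let $\mathcal V_i$ be everything agent $i$ sees in $T$ rounds. Summing over rounds and agents gives $\sum_iI(\theta;\mathcal V_i)\le C\Delta K$.

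On the other hand, each agent has a round with $k_{i,t}\le K_i/T\le K/T$. In that round, $\hat\theta_{i,t}$ has mean squared error at most $CK/T$. The maximum-entropy bound gives $I(\theta;\mathcal V_i)\ge\frac d2\log(T/K)-C$. Therefore

$$C\Delta K\ge\frac{nd}2\log\frac TK-Cn,$$

and $\liminf_T K/\log T\ge cn/\Delta$. $\square$

### E.2 Upper Bound in Theorem 3

Arrange the agents in a $(\Delta-1)$-ary tree filled level by level. It has $O(1+n/\Delta)$ internal vertices. Choose $m=\min\{\Delta-1,\lfloor\sqrt n\rfloor\}$ children of the root as *sources*. An agent can send its neighbors one error-free bit, at regret $O(1)$, by giving one of two fixed responses to every prompt.

Phase $k$ consists of a learning stage of $2^k$ rounds followed by a communication stage.

**Learning.** During learning stages only, each source advances its own one-agent run of PR-NG. After stage $k$, the sources' reference estimates are independent. By Appendix C and (C.2), for large $k$ they have mean squared error $O(2^{-k})$ and bias $o(2^{-k/2})$.

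**Communication.** Each source rounds its estimate randomly, without bias, to adjacent points of the grid $2^{-k/2}\mathbb Z^d$, and sends the result to the root. For large $k$, the average has mean squared error $O(2^{-k}/m)$. The root rounds the average to the grid $(m2^k)^{-1/2}\mathbb Z^d$, and the internal vertices relay it down the tree. When not transmitting, every non-source deploys $\pi_\vartheta$ for the latest such value $\vartheta$ it holds, initially zero. Idle sources use their own estimates.

**Encoding.** A message is the integer offset $z$ from the grid point nearest to the sender's previous value in the same role. It is written in a self-delimiting code of length $O(1+\log(1+|z|))$. For large $k$, the error bounds give $\mathbb E|z|^2=O(1)$, so the expected length is $O(1)$. The maximal length is $O(k+\log m)$, so the communication stage can have a fixed duration $O_n(k)$.

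**Regret.** For large $k$, one phase costs $O(m)$ for the sources' policies, $O(m+n/\Delta)$ for transmission, and $O(n/m)$ for the other agents' policies. The total is $O(\sqrt n+n/\Delta)$. There are at most $\log_2T+O(1)$ phases by round $T$, which proves the claim. $\square$
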